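# Transporting causal effects with the percentile bootstrap: a short proof of validity by ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To carry a randomized advertising experiment over to a new electorate, Miao, Zhao and Kang (2024) recommend a tilted regression estimator with a two-sample percentile bootstrap. Their main theorem states that the estimator is consistent and that the interval has asymptotically exact coverage. Its proof relies on the bootstrap theory of empirical processes.

We give a short, elementary proof. The true value and any $B$ bootstrap replicates are asymptotically in uniformly random order. Hence the bootstrap distribution function, evaluated at the true value, has limiting $B$th moment $1/(B+1)$ and is asymptotically uniform. Coverage follows. The proof assumes no bootstrap theorem and needs neither a Donsker condition nor second derivatives. We also give short proofs of the companion results on the efficient influence function.

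## 1 Introduction

### 1.1 Motivation: confidence intervals for a transported effect

Aggarwal et al. (2023) measured the effect of a digital ad campaign on turnout among about two million voters in five states. Miao, Zhao and Kang (2024), henceforth MZK, ask what the campaign would have done in Georgia. They allow the counterfactual odds of voting to differ between the populations by a factor $\Gamma$, and they obtain confidence intervals by resampling the two data sets separately. Their Theorem 4.1 justifies this procedure, which is the one they recommend and report. We regard it as their main theorem.

Our proof rests on one identity. Let $\theta$ be the true value, let $\hat\theta_1,\hat\theta_2,\dots$ be bootstrap replicates, and let $F_n$ be their distribution function given the data. Apart from ties, the percentile interval covers $\theta$ when $F_n(\theta)$ lies between $\alpha/2$ and $1-\alpha/2$. For every $B$,
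$$
\mathbb E\{F_n(\theta)^B\}=\Pr(\hat\theta_1\le\theta,\dots,\hat\theta_B\le\theta). \tag{1}
$$
The numbers $\theta,\hat\theta_1,\dots,\hat\theta_B$ scatter around the point estimate like $B+1$ i.i.d. normal variables. So (1) tends to $1/(B+1)$, the $B$th moment of the uniform law.

The right side of (1) is an unconditional probability. Unconditionally, a bootstrap average has the same mean as a sample average and at most twice its variance. A single Taylor expansion therefore treats the estimator and its replicates together.

### 1.2 Related work and our contributions

MZK analyze the estimator and its bootstrap version separately. For the latter they use a multiplier Glivenko–Cantelli theorem and the bootstrap limit theorems of Wellner and Zhan (1996) and Cheng and Huang (2010). They check the weight conditions of Præstgaard and Wellner (1993) through fourth moments, and finish with convergence of conditional quantiles.

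Lok (2021) treats stacked estimating equations more briefly, by citing a bootstrap master theorem for Donsker classes. The closest direct argument we know is that of Chatterjee and Bose (2005). They expand the bootstrap equation conditionally about the original estimate, control second derivatives, and apply a central limit theorem for exchangeable weights.

Our ingredients have precedents.

- Ranks among finitely many replicates are used by Hall (1986), Paul and Kuchibhotla (2026) and Huang (2026).
- Bücher and Kojadinovic (2019) advocate joint unconditional limits, building on Hoeffding's (1952) device of writing a second moment in terms of two replicates. Identity (1) is that device for all moments.
- Lam (2022, Proposition 1) obtains the joint normal limit from an assumed conditional bootstrap limit theorem.
- Step 2 below reproves the bootstrap central limit theorem for means (Bickel and Freedman, 1981). The covering and linearization arguments are classical (Jennrich, 1969; van der Vaart, 1998, Chapter 5).

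Our contribution is to combine these ideas into a complete proof that is simpler in three ways.

**(a)** One lemma and one first-order expansion handle both the data and the resamples. We use no empirical process theory and no theory of exchangeable weights.

**(b)** Identity (1) replaces conditional weak convergence of the estimator and convergence of random quantiles. The limit theorems we use are the i.i.d. law of large numbers and central limit theorem, dominated convergence, and basic facts about convergence in distribution.

**(c)** Fewer hypotheses are needed. The same proof also gives the coverage for a fixed number of resamples and for the treatment contrast.

For completeness, Section 4.2 covers MZK's Theorems 4.2 and 4.3. There we shorten the calculations but follow the established remainder method (Scharfstein et al., 2021; Kennedy, 2022; Zeng et al., 2023).

## 2 Transfer learning between two populations

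### 2.1 Setup: Observed data

The source sample consists of $n_s$ i.i.d. copies of $O=(X,A,Y,S=1)$ with law $P_s$. The treatment $A$ and outcome $Y$ are binary. An independent target sample consists of $n_t$ i.i.d. copies of $O=(V,S=0)$ with law $P_t$, where $V$ is a subvector of $X$. Throughout, $n=n_s+n_t\to\infty$ and $n_s\asymp n_t$.

We write $Qh=\int h\,dQ$. For $j\in\{s,t\}$, let $Q_{0j}$ be the empirical law of sample $j$. For $b\ge1$, let $Q_{bj}$ be the empirical law of $n_j$ draws with replacement from that sample. All draws are independent given the data. Put
$$
P=P_s+P_t,\qquad Q_b=Q_{bs}+Q_{bt}\quad(b\ge0).
$$
The symbols $\Pr$, $\mathbb E$, $o_p$ and $O_p$ refer to the joint law of the data and the resamples.

### 2.2 Setup: Causal estimands and nuisance functions

Fix an arm $a\in\{0,1\}$ and suppress it in the notation. The estimand is $\theta=\mathbb E(Y^{(a)}\mid S=0)$. Define
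$$
\begin{aligned}
\pi(x)&=\Pr(A=a\mid X=x,S=1),\\
\mu(x)&=\mathbb E(Y\mid X=x,A=a,S=1),\\
\rho(v)&=\mathbb E\{\mu(X)\mid V=v,S=1\}.
\end{aligned}
$$
Let $w$ be the density of the target law of $V$ with respect to its source law.

### 2.3 Causal identification

We keep MZK's two causal assumptions throughout.

**Assumption 2.1 (Source study).** In the source, $Y=Y^{(A)}$, the pair $(Y^{(0)},Y^{(1)})$ is independent of $A$ given $X$, and $0<\pi<1$.

**Assumption 2.2 (Overlap).** $\Pr(S=1\mid V)>0$ and $\Pr(S=0)>0$. In particular, $w$ exists.

## 3 Sensitivity analysis of transportability

Fix $\Gamma>0$. The tilting model (Robins et al., 2000; Dahabreh et al., 2022) says that, given $V$, the odds of $Y^{(a)}=1$ in the target are $\Gamma$ times those in the source.

By Assumption 2.1, $\mu(X)=\Pr(Y^{(a)}=1\mid X,S=1)$, so $\rho(V)=\Pr(Y^{(a)}=1\mid V,S=1)$. Multiplying the odds by $\Gamma$ and averaging over the target gives MZK's identification formula,
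$$
\theta=P_t\,g(\rho),\qquad g(r)=\frac{\Gamma r}{\Gamma r+1-r}. \tag{2}
$$
The function $g$ maps $[0,1]$ into itself and has bounded first and second derivatives there.

## 4 Estimation and inference

### 4.1 Outcome regression and percentile bootstrap

Suppose $\rho=\rho(\cdot\,;\eta_0)$ in a finite-dimensional model, fitted to the source with an estimating function $m(O,\eta)$. Let $\beta=(\eta,\vartheta)$ range over a compact set $\Xi$ containing $\beta_0=(\eta_0,\theta)$, and set
$$
\phi_\beta(O)=\begin{pmatrix}S\,m(O,\eta)\\ (1-S)\,[\,g\{\rho(V;\eta)\}-\vartheta\,]\end{pmatrix}.
$$
For $b\ge0$, let $\hat\beta_b=(\hat\eta_b,\hat\theta_b)\in\Xi$ be a measurable solution of $Q_b\phi_\beta=0$. It suffices that the equation hold with probability tending to one. Every resample is solved by the same rule, so the replicates are i.i.d. given the data.

Up to constant factors, these are MZK's estimating equations. Thus $\hat\theta_0=Q_{0t}\,g\{\rho(\cdot\,;\hat\eta_0)\}$ is their outcome regression (OR) estimator. Their percentile interval is $[q_{\alpha/2},q_{1-\alpha/2}]$, where
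$$
F_n(x)=\Pr(\hat\theta_1\le x\mid\text{data}),\qquad q_\tau=\inf\{x:F_n(x)\ge\tau\}.
$$

We use the following conditions. A dot denotes differentiation in $\beta$.

- **(R1)** $\phi_\beta$ is continuous in $\beta$, $P\sup_\Xi|\phi_\beta|<\infty$, and $\beta_0$ is the only zero of $P\phi_\beta$ in $\Xi$.
- **(R2)** $P|\phi_{\beta_0}|^2<\infty$. On a compact convex neighborhood $N$ of $\beta_0$ relative to $\Xi$, $\phi_\beta$ is continuously differentiable and $P\sup_N|\dot\phi_\beta|<\infty$.
- **(R3)** $J=P\dot\phi_{\beta_0}$ is invertible, and the last coordinate $\psi$ of $-J^{-1}\phi_{\beta_0}$ satisfies $P\psi^2>0$.

**Theorem 4.1 (Consistency of the OR estimator and coverage of the percentile interval).**

(i) If $\rho(v;\eta)\in[0,1]$ is continuous in $\eta$ near $\eta_0$ and $\hat\eta_0\to_p\eta_0$, then $\hat\theta_0\to_p\theta$. This part holds for any consistent $\hat\eta_0$ and does not require (R1)–(R3).

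(ii) Under (R1)–(R3), $\hat\theta_0\to_p\theta$ and, for every $\alpha\in(0,1)$,
$$
\Pr(q_{\alpha/2}\le\theta\le q_{1-\alpha/2})\to1-\alpha.
$$

(iii) Under (R1)–(R3), for fixed $1\le k<l\le B$, the interval between the $k$th and $l$th smallest of $\hat\theta_1,\dots,\hat\theta_B$ has limiting coverage $(l-k)/(B+1)$.

The proof is in Section A of the Supplementary Materials.

**Remark 4.2 (Comparison with the original hypotheses).** Parts (i) and (ii) contain MZK's Theorem 4.1, with the conventions of its proof made explicit.

That proof treats the regression as a probability and expands about $\beta_0$. We read its "open and compact" parameter set as saying that the truth is interior to a compact set. This provides $N$, as does convexity of $\Xi$.

Their proof also uses (R3): its covariance formula contains $J^{-1}$, and its last step needs a nondegenerate normal limit. Their statement omits (R3), but Section A.3 shows that coverage can fail without either half of it.

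Their conditions (B1) and (B2) require a unique zero and an integrable envelope on the compact set $\Xi$. Their (B3) requires an integrable envelope $M$ for the second derivative. Together these give (R1) and
$$
\sup_N|\dot\phi_\beta|\le|\dot\phi_{\beta_0}|+M\operatorname{diam}N,
$$
which is integrable because $J$ exists. Their Donsker condition (B4) gives $P|\phi_{\beta_0}|^2<\infty$, which completes (R2). We use nothing else from (B4).

### 4.2 Efficient influence function

Suppose now that $n_s/n\to p=\Pr(S=1)\in(0,1)$. Write $\nu=(\pi,\mu,w,\rho)$. For a candidate value $\bar\nu$, define
$$
f_{\bar\nu}=S\,\bar w\,g'(\bar\rho)\left\{\frac{\mathbf 1(A=a)}{\bar\pi}(Y-\bar\mu)+\bar\mu-\bar\rho\right\}+(1-S)\,g(\bar\rho),
$$
and put
$$
\varphi=\frac Sp f_\nu+\frac{1-S}{1-p}(f_\nu-\theta).
$$

**Theorem 4.3 (Efficient influence function; MZK's Theorem 4.2).** Provided its variance is finite, $\varphi$ is the efficient influence function (EIF) of $\theta$, whether or not $\pi$ is known.

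Split each sample at random into a fixed number $K$ of folds, of equal size up to rounding. Let $Q^{(k)}$ be the sum of the source and target empirical laws in fold $k$. Fit $\hat\nu_k=(\hat\pi,\hat\mu,\hat w,\hat\rho)$ on the other folds, and set
$$
\hat\theta_{\rm EIF}=K^{-1}\sum_kQ^{(k)}f_{\hat\nu_k}.
$$
Let $\hat\varphi_k$ be $\varphi$ with $(\hat\nu_k,\hat\theta_{\rm EIF},n_s/n)$ in place of $(\nu,\theta,p)$. Let $\hat\sigma^2$ be the average over $k$ of the mean of $\hat\varphi_k^2$ in fold $k$. Norms are taken in $L^2(P_s)$ for $\pi,\mu$ and in $L^2(P)$ for $w,\rho$.

**Theorem 4.4 (Large-sample behavior of the cross-fitted estimator; MZK's Theorem 4.3).** Suppose that in every fold $\hat\pi\ge c>0$, $0\le\hat w\le C$, $\hat\rho\in[0,1]$ and $\|\hat\mu\|=O_p(1)$.

(i) If $\|\hat\rho-\rho\|$ and $\|\hat\pi-\pi\|\|\hat\mu-\mu\|$ are $o_p(1)$, then $\hat\theta_{\rm EIF}\to_p\theta$.

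(ii) If all four nuisance estimators are consistent in norm and
$$
\|\hat\pi-\pi\|\|\hat\mu-\mu\|+\|\hat w-w\|\|\hat\rho-\rho\|+\|\hat\rho-\rho\|^2=o_p(n^{-1/2}),
$$
then $\sqrt n(\hat\theta_{\rm EIF}-\theta)\to_d\mathcal N(0,\mathbb E\varphi^2)$.

(iii) Under the conditions of (ii), $\hat\sigma^2\to_p\mathbb E\varphi^2$.

The bound on $\hat\mu$ is automatic in (ii) and (iii), and whenever $\hat\mu\in[0,1]$. MZK use it tacitly in (i), where the choice $\hat\pi=\pi$, $\hat\mu\equiv n$ shows that some bound is needed. Both theorems are proved in Section B.

## 5 Discussion

The proof of Theorem 4.1 applies to any linear function of $\beta$. Stacking the equations of the two arms therefore validates the percentile interval for the target average treatment effect, provided both arms use the same resamples and the difference of their influence functions is nonzero.

Part (iii) describes the algorithm as it is run in practice. With MZK's $B=1000$ and $\alpha=0.05$, the limiting coverage is $950/1001$. As in MZK, all statements are for a fixed $\Gamma$ and a fixed data-generating law.

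## References

Aggarwal, M., et al. (2023). A 2 million-person, campaign-wide field experiment shows how digital advertising affects voter turnout. *Nature Human Behaviour* 7, 332–341.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* 32. arXiv:1706.01031.

Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. *Ann. Statist.* 33, 414–436.

Cheng, G. and Huang, J. Z. (2010). Bootstrap consistency for general semiparametric M-estimation. *Ann. Statist.* 38, 2884–2915.

Dahabreh, I. J., et al. (2022). Global sensitivity analysis for studies extending inferences from a randomized trial to a target population. arXiv:2207.09982.

Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.* 14, 1453–1462.

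Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

Huang, K. H. (2026). Data augmented bootstrap: Unifying confidence interval construction by approximate invariance. arXiv:2606.09049.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* 40, 633–643.

Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

Lok, J. J. (2021). How estimating nuisance parameters can reduce the variance (with consistent variance estimation). arXiv:2109.02690.

Miao, X., Zhao, J. and Kang, H. (2024). Transporting causal effects from a randomized trial without "transportability:" a case study of political advertising during U.S. elections. arXiv:2411.01100, revised version.

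Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

Præstgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* 21, 2053–2086.

Robins, J. M., Rotnitzky, A. and Scharfstein, D. O. (2000). Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In *Statistical Models in Epidemiology, the Environment, and Clinical Trials*, 1–94. Springer.

Scharfstein, D., et al. (2021). Semiparametric sensitivity analysis: unmeasured confounding in observational studies. arXiv:2104.08300.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wellner, J. A. and Zhan, Y. (1996). Bootstrapping Z-estimators. Technical report, University of Washington.

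Zeng, Z., Kennedy, E. H., Bodnar, L. M. and Naimi, A. I. (2023). Efficient generalization and transportation. arXiv:2302.00092.

# Supplementary Materials

## A Details and Proofs for the OR Estimator

### A.1 A Lemma on Averages

**Lemma A.1 (Sample and bootstrap averages).** Fix $b\ge0$.

(a) If $Ph^2<\infty$, then $\mathbb E(Q_bh-Ph)^2\le2Ph^2/\min(n_s,n_t)$.

(b) Let $h_\beta$ be continuous in $\beta$ on a compact Euclidean set $T$, with $P\sup_T|h_\beta|<\infty$. Then $Ph_\beta$ is continuous and $\sup_T|Q_bh_\beta-Ph_\beta|\to_p0$.

*Proof.* Each draw from sample $j$ has unconditional law $P_j$, so $\mathbb EQ_bh=Ph$. Two bootstrap draws select the same unit with probability $1/n_j$, and otherwise select independent observations. Hence
$$
\operatorname{Var}(Q_{bj}h)\le\frac{n_j+n_j(n_j-1)/n_j}{n_j^2}\operatorname{Var}_{P_j}(h)\le\frac{2P_jh^2}{n_j}.
$$
This bound also holds for $b=0$. Adding over the two independent samples proves (a).

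If $h$ is only integrable, truncation at level $L$ and (a) give
$$
\mathbb E|Q_bh-Ph|\le O(L/\sqrt n)+2P\{|h|\mathbf 1(|h|>L)\}.
$$
Thus $\mathbb E|Q_bh-Ph|\to0$.

For (b), let $\omega_\delta=\sup_{|\beta-\beta'|<\delta}|h_\beta-h_{\beta'}|$. By uniform continuity and dominated convergence, $P\omega_\delta\to0$ as $\delta\to0$. In particular, $Ph_\beta$ is continuous. Cover $T$ by open $\delta$-balls centered on a finite set $T_\delta\subset T$. Then
$$
\mathbb E\sup_T|Q_bh_\beta-Ph_\beta|\le\sum_{\beta\in T_\delta}\mathbb E|Q_bh_\beta-Ph_\beta|+2P\omega_\delta.
$$
Let $n\to\infty$ and then $\delta\to0$. $\square$

### A.2 Proof of Theorem 4.1

Part (i) follows from (2) and Lemma A.1(b), applied to the bounded functions $(1-S)g\{\rho(V;\eta)\}$ on a compact neighborhood of $\eta_0$.

For the coverage statements, it suffices to show that every subsequence has a further subsequence with the stated limit. We may therefore assume $n/n_j\to\lambda_j\in[1,\infty)$. The source and target blocks of $P\phi_{\beta_0}$ vanish separately, so $P_s\psi=P_t\psi=0$. Put $\sigma^2=\lambda_sP_s\psi^2+\lambda_tP_t\psi^2>0$.

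**Step 1 (One expansion for all $b\ge0$).** By Lemma A.1(b), applied coordinatewise,
$$
|P\phi_{\hat\beta_b}|\le\sup_\Xi|(Q_b-P)\phi_\beta|+o_p(1)\to_p0.
$$
The continuous function $P\phi_\beta$ has only one zero on the compact set $\Xi$, so $\hat\beta_b\to_p\beta_0$. With probability tending to one, $\hat\beta_b\in N$ and
$$
0=Q_b\phi_{\beta_0}+J_b(\hat\beta_b-\beta_0),\qquad J_b=\int_0^1Q_b\dot\phi_{\beta_0+u(\hat\beta_b-\beta_0)}\,du.
$$
Lemma A.1(b) applied to $\dot\phi$ gives $J_b\to_pJ$, and Lemma A.1(a) gives $Q_b\phi_{\beta_0}=O_p(n^{-1/2})$. Solving for the last coordinate,
$$
\hat\theta_b-\theta=Q_b\psi+o_p(n^{-1/2}). \tag{A.1}
$$

**Step 2 (The joint limit).** Let $Z_0=-\sqrt n\,Q_0\psi$ and $Z_b=\sqrt n\,(Q_b-Q_0)\psi$ for $b\ge1$. Fix $u\in\mathbb R$. The inequality $|e^{ix}-1-ix+x^2/2|\le x^2\min(1,|x|)$ and the law of large numbers give
$$
c_j:=n_j\big(Q_{0j}e^{iu\sqrt n\psi/n_j}-1\big)=iu\sqrt n\,Q_{0j}\psi-\tfrac12u^2\lambda_jP_j\psi^2+o_p(1).
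$$
Indeed, the expected absolute Taylor remainder is at most
$$
u^2(n/n_j)\,P_j\{\psi^2\min(1,|u\psi|\sqrt n/n_j)\}\to0.
$$
Since $c_j=O_p(1)$, we have $(1+c_j/n_j)^{n_j}=e^{c_j}+o_p(1)$. The draws are independent given the data, so for $b\ge1$,
$$
\mathbb E(e^{iuZ_b}\mid\text{data})=e^{-iu\sqrt nQ_0\psi}\prod_{j\in\{s,t\}}(1+c_j/n_j)^{n_j}\to_pe^{-u^2\sigma^2/2}.
$$
Conditional independence of the resamples, bounded convergence and the central limit theorem for $Z_0$ now give
$$
\mathbb E\prod_{b=0}^Be^{iu_bZ_b}=\mathbb E\Big\{e^{iu_0Z_0}\prod_{b=1}^B\mathbb E(e^{iu_bZ_b}\mid\text{data})\Big\}\to\prod_{b=0}^Be^{-u_b^2\sigma^2/2}.
$$
By Lévy's continuity theorem, (A.1) and Slutsky's lemma, for each fixed $B$,
$$
\sqrt n\,(\theta-\hat\theta_0,\ \hat\theta_1-\hat\theta_0,\ \dots,\ \hat\theta_B-\hat\theta_0)\to_d\mathcal N(0,\sigma^2I_{B+1}). \tag{A.2}
$$

**Step 3 (Ranks).** The limit in (A.2) is exchangeable and almost surely has no ties. Subtracting $\hat\theta_0$ preserves order. Hence each strict ordering of $\theta,\hat\theta_1,\dots,\hat\theta_B$ has limiting probability $1/(B+1)!$. The number of replicates below $\theta$ is therefore asymptotically uniform on $\{0,\dots,B\}$, which proves (iii).

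Because the replicates are i.i.d. given the data,
$$
\mathbb E\{F_n(\theta)^B\}=\Pr\Big(\max_{1\le b\le B}\hat\theta_b\le\theta\Big)\to\frac1{B+1}=\int_0^1x^B\,dx.
$$
The same holds for $F_n(\theta-)$, with strict inequality. Polynomials are dense in $C[0,1]$, so both $F_n(\theta)$ and $F_n(\theta-)$ converge in law to the uniform distribution. For $\tau\in(0,1)$,
$$
\{F_n(\theta-)>\tau\}\subset\{q_\tau<\theta\}\subset\{q_\tau\le\theta\}=\{F_n(\theta)\ge\tau\},
$$
so all these events have limiting probability $1-\tau$. The coverage probability is
$$
\Pr(q_{\alpha/2}\le\theta)-\Pr(q_{1-\alpha/2}<\theta)\to(1-\alpha/2)-\alpha/2=1-\alpha.\qquad\square
$$

### A.3 Why (R3) Cannot Be Omitted

These examples are not part of the proof. Let $X=V$ be uniform on $[-1,1]$ in both populations. Let the treatment and potential outcomes be fair coins, independent of each other and of $V$, and take $\Gamma=1$. Then $\theta=1/2$. Each coordinate of $\eta$ ranges over $[-1,1]$, and $\vartheta$ ranges over $[0,1]$. Both examples satisfy MZK's (B1)–(B4) and have a linear $\hat\eta_0$.

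*Zero variance.* Take $\rho(v;\eta)\equiv1/2$ and $m=V-\eta$. The interval is $\{1/2\}$, so its coverage is one.

*Singular Jacobian.* Take $\rho(v;\eta)=(1+\eta_2)/2$ and $m=(V-\eta_1,\ \eta_2^2-\eta_1^2)$. For a source sample or resample with mean $\bar V$, select the root $(\bar V,\bar V)$ if it has no ties and $(\bar V,|\bar V|)$ otherwise. Almost surely, the original sample has no ties and no resample has mean zero. Thus $F_n(\theta)\le n_s!/n_s^{n_s}\to0$, and the coverage tends to zero.

## B Details and Proofs for the EIF-Based Estimator

### B.1 The Bias Identity

In the source, the expression in braces in $f_{\bar\nu}$ has conditional mean $(1-\pi/\bar\pi)(\bar\mu-\mu)+\mu-\bar\rho$ given $X$. Conditioning further on $V$ turns $\mu-\bar\rho$ into $\rho-\bar\rho$. Since $P_s(wh)=P_th$ for functions $h$ of $V$, equation (2) gives
$$
\begin{aligned}
Pf_{\bar\nu}-\theta={}&P_s\{\bar wg'(\bar\rho)(1-\pi/\bar\pi)(\bar\mu-\mu)\}+P_s\{(\bar w-w)g'(\bar\rho)(\rho-\bar\rho)\}\\
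&+P_t\{g(\bar\rho)+g'(\bar\rho)(\rho-\bar\rho)-g(\rho)\}.
\end{aligned}\tag{B.1}
$$
The last integrand is $O\{(\bar\rho-\rho)^2\}$ by Taylor's theorem. The same conditioning shows that $P_sf_\nu=0$ and $P_tf_\nu=\theta$.

### B.2 Proof of Theorem 4.3

Perturb the pooled law $pP_s+(1-p)P_t$ by the density $1+\epsilon h$, where $h$ is bounded and has mean zero. By Bayes' rule, each nuisance function is multiplied by $1+O(\epsilon)$, uniformly in its argument.

Apply (B.1) under the perturbed law, taking the unperturbed $\nu$ as $\bar\nu$. Since $P_sw=1$, the right side is $O(\epsilon^2)$. Therefore
$$
\theta_\epsilon=\sum_{j\in\{s,t\}}\frac{P_j\{f_\nu(1+\epsilon h)\}}{P_j(1+\epsilon h)}+O(\epsilon^2)=\theta+\epsilon\,\mathbb E(\varphi h)+O(\epsilon^2).
$$
Such $h$ are dense among the mean-zero square-integrable functions, so $\varphi$ is the EIF.

If $\pi$ is known, it remains to show that $\varphi$ lies in the smaller tangent space. The perturbation preserves $\pi$ when $\mathbb E(h\mid X,A,S=1)$ does not depend on $A$. In $\varphi$, cap at $L$ the factor $w/\pi$ of $\mathbf 1(A=a)(Y-\mu)$ and the factor $w$ of $\mu-\rho$. This yields bounded mean-zero functions with that property. They converge to $\varphi$ in $L^2$ as $L\to\infty$. $\square$

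### B.3 Proof of Theorem 4.4

Fix a fold and condition on its training data. For any $h$ determined by those data, Chebyshev's inequality gives
$$
Q^{(k)}h=Ph+O_p\{(Ph^2/n)^{1/2}\}. \tag{B.2}
$$
By (B.1) and the Cauchy–Schwarz inequality,
$$
|Pf_{\hat\nu_k}-\theta|\lesssim\|\hat\pi-\pi\|\|\hat\mu-\mu\|+\min(1,\|\hat w-w\|)\|\hat\rho-\rho\|+\|\hat\rho-\rho\|^2. \tag{B.3}
$$
The minimum appears because the second term of (B.1) is also bounded by a multiple of $CP_s|\hat\rho-\rho|+P_t|\hat\rho-\rho|$.

*Part (i).* The assumed bounds give $Pf_{\hat\nu_k}^2=O_p(1)$. Combine (B.2) and (B.3).

*Part (ii).* Consistency forces $\pi\ge c$ and $w\le C$ almost surely. Replace $\hat\mu$ by $\mu$ first, and then the other three estimates one at a time. Each replacement has a bounded Lipschitz constant, so $d_k=f_{\hat\nu_k}-f_\nu$ satisfies
$$
|d_k|\lesssim S(|\hat\mu-\mu|+|\hat\pi-\pi|+|\hat w-w|)+|\hat\rho-\rho|.
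$$
Hence $Pd_k^2=o_p(1)$. Now (B.2) and (B.3) give $Q^{(k)}d_k=o_p(n^{-1/2})$, so
$$
\hat\theta_{\rm EIF}=K^{-1}\sum_kQ^{(k)}f_\nu+o_p(n^{-1/2}).
$$
The central limit theorem for the $2K$ independent fold averages gives the normal limit, with variance
$$
P_sf_\nu^2/p+P_t(f_\nu-\theta)^2/(1-p)=\mathbb E\varphi^2.
$$

*Part (iii).* Markov's inequality, given the training data, yields $Q^{(k)}d_k^2=o_p(1)$. Also $\hat\theta_{\rm EIF}\to_p\theta$ and $n_s/n\to p$. Thus $\hat\varphi_k-\varphi$ tends to zero in probability in the empirical $L^2$ norm of fold $k$. By the law of large numbers, the same norm of $\varphi$ tends in probability to $(\mathbb E\varphi^2)^{1/2}$. The triangle inequality completes the proof. $\square$
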